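# The Price of Dimension in Exponential Family Bandits

Claude

*Autonomous unpublished manuscript*

We study multi-armed bandits whose arms belong to an exponential family of dimension $K$, at horizons $T$ for which $K$ is not negligible compared with $\log T$. The boundary crossing inequality of Maillard (2017) for these families has constants exponential in $K$, and we ask what the dimension really costs. We determine the optimal number of pulls of a sub-optimal arm up to an error of order $\sqrt{\log T\log\log T}$, with a constant free of $K$. The answer is given by a divergence between mixtures of the family, which we reduce to a one-sample formula: the Burnetas–Katehakis formula, applied to all mixtures whose strong data-processing coefficient is at most of order $1/\log T$. For general families, the Burnetas–Katehakis constant takes over when $\log T\gg K$, and not earlier. We exhibit a family with condition number at most $4$ and compute its optimal constant exactly, as a function of $\log T/K$. For log-concave families, in contrast, a horizon polynomial in $K$ suffices, and under a uniform Poincaré inequality the dimension plays no role.

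## 1. Bandit setup and notation

Let $\nu_0$ be a probability measure on a space $\mathcal X$ and let $F:\mathcal X\to\mathbb R^K$ be measurable. The law $\nu_\theta$ has density
$$p_\theta=\exp(\langle\theta,F\rangle-\psi(\theta))$$
with respect to $\nu_0$. We write $Pg=\int g\,dP$.

There are finitely many arms. Successive pulls of arm $a$ reveal independent observations $X_{a,1},X_{a,2},\dots$ with law $\nu_{\theta_a}$. An observation $X$ earns the reward $r(X)$, where $r:\mathcal X\to[0,1]$ is known. Families on the real line correspond to $\mathcal X=[0,1]$ and $r(x)=x$. Put $\mu(\theta)=\nu_\theta r$, $\mu^\star=\max_a\mu(\theta_a)$ and $\Delta_a=\mu^\star-\mu(\theta_a)$. If $N_a(T)$ counts the pulls of $a$ in $T$ rounds, the regret is $\sum_a\Delta_a\mathbb E N_a(T)$.

**Assumption.** The parameters $\theta_a$ lie in a known compact convex subset $\Theta$ of the unit ball. On a neighborhood of the ball of radius $5$, $\psi$ is finite and $\nabla^2\psi\preceq VI$, with $V\ge1$.

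The unit radius is a normalization, since $F$ can be rescaled. We need no lower bound on the Hessian. Unless stated otherwise, **$C$ denotes a constant that depends only on $V$** and may change from line to line.

**The classical constant.** Let
$$\mathcal K_{\inf}(\theta,m)=\inf\{\mathrm{KL}(\nu_\theta,\nu_{\theta'}):\ \psi(\theta')<\infty,\ \mu(\theta')\ge m\}.$$
For a fixed family and $T\to\infty$, the benchmark of Lai and Robbins (1985) and Burnetas and Katehakis (1996) is $\mathbb E N_a(T)\approx\log T/\mathcal K_{\inf}(\theta_a,\mu^\star)$.

**Mixtures.** A *prior* is a Borel probability measure $\pi$ on $\Theta$. We write $\nu_\pi^n=\int\nu_\theta^{\otimes n}\,d\pi(\theta)$, with density $p_\pi^n$, and call $\nu_\pi=\nu^1_\pi$ a *mixture*. Any two mixtures $P,Q$, with densities $p,q$, satisfy
$$\mathrm{KL}(P,Q)\le 2V,\qquad \int \frac{p^2}{q}\,d\nu_0\le e^{4V}.\tag{1}$$
For members of the family this is Taylor's formula, because $\log\int p_\theta^2/p_{\theta'}\,d\nu_0=\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')$. It extends to mixtures by joint convexity. We often use the Donsker–Varadhan inequality
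$$\mathrm{KL}(P,Q)\ge PW-\log Qe^W.\tag{2}$$

## 2. Boundary crossing probabilities for a mixture index strategy

Let $H_m=\{\theta\in\Theta:\mu(\theta)\ge m\}$. A *target* is a pair $(S,m)$ such that $S\subset\Theta$ is compact, $S$ and $H_m$ are non-empty, and the *gap* $\Delta=m-\max_S\mu$ is positive. The task attached to a target is to certify, when $\theta_a\in S$, that the mean of arm $a$ is below $m$. Define
$$D_n=D_n(S,m)=\min\big\{\mathrm{KL}(\nu_\pi^n,\nu_{\pi'}^n):\ \pi(S)=1,\ \pi'(H_m)=1\big\}.$$
The minimum is attained (Appendix A). Fix a minimizing pair $(\pi_*,\pi'_*)$ and put $Z_n=\log(p^n_{\pi_*}/p^n_{\pi'_*})$.

**Lemma 1 (Closest pair).**

1. $\mathbb E_\theta e^{Z_n}\le1$ for every $\theta\in H_m$.
2. $\mathbb E_\theta Z_n\ge D_n$ for every $\theta\in S$, with equality $\pi_*$-almost everywhere.
3. $D_{n+j}\ge D_n+D_j$, and $2\Delta^2n\le D_n\le2Vn$.

*Proof.* Write $P=\nu^n_{\pi_*}$, $Q=\nu^n_{\pi'_*}$ and $R=\nu_\theta^{\otimes n}$.

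If $\theta\in H_m$, replacing $Q$ by $(1-t)Q+tR$ cannot decrease the divergence. Thus $t^{-1}P\log(1+t(dR/dQ-1))\le0$. Monotone convergence as $t\downarrow0$ gives $P(dR/dQ)\le1$, which is the first claim.

If $\theta\in S$ and $P_t=(1-t)P+tR$, then
$$D_n\le P_tZ_n+\mathrm{KL}(P_t,P)\le(1-t)D_n+t\,RZ_n+t^2\chi^2(R,P).$$
Here $\chi^2(R,P)\le e^{4Vn}$, so $RZ_n\ge D_n$. The average of $RZ_n$ under $\pi_*$ is $D_n$, which gives the equality.

For superadditivity, apply (2) to the sum of $Z_n$ and $Z_j$ evaluated on disjoint samples. Finally, $D_1\ge2\Delta^2$ by Pinsker's inequality, and Dirac priors give $D_n\le2Vn$. ∎

**The strategy.** Its input is a list of targets $(S_i,m_i)$, $i\ge1$. Cut the observations of arm $a$ into consecutive blocks of length $n$. Let $W_{a,i,n}(j)$ be the sum, over the first $j$ blocks, of the statistic $Z_n$ of target $i$. Put $f(t)=\log t+2\log\log t$ for $t\ge3$, and $f(t)=f(3)$ for $t<3$. At round $t+1$, pull an arm that maximizes
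$$U_a(t)=\inf\big\{m_i:\ W_{a,i,n}(j)\ge f(t)+2\log(2in)\text{ for some }n,j\ge1\text{ with }nj\le N_a(t)\big\},$$
where $\inf\emptyset=+\infty$.

**Lemma 2 (Boundary crossing).** An optimal arm $a^\star$ satisfies $\mathbb P\{U_{a^\star}(t)<\mu^\star\}\le e^{-f(t)}$.

*Proof.* If $m_i<\mu^\star$, then $j\mapsto\exp W_{a^\star,i,n}(j)$ is a non-negative supermartingale started at $1$, by Lemma 1. Apply Ville's maximal inequality and use $\sum_{i,n}(2in)^{-2}<1$. ∎

**Scope.** Lemma 2 involves no dimension. The whole question is therefore how fast a sub-optimal arm reaches the boundary, and whether another strategy could be faster. We treat this statistical question only, and make no claim of computational efficiency.

**Overview of the contribution.**

**Theorem (Informal statement).** *In every dimension, the best achievable number of pulls is the first $n$ with $D_n\ge\log T$. The ratio $D_n/n$ is the Burnetas–Katehakis constant of an enlarged model, made of the mixtures that $n$ observations cannot resolve. The classical constant is attained once $\log T$ is large compared with either the dimension or the Poincaré constant of the family. In some well-conditioned families it is not attained before $\log T\gg K$.*

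Section 3 collects the tools and Section 4 states the results. Sections 5 and 6 contain the proofs.

## 3. Mixtures of exponential families, properties and an example

### 3.1 Concentration of mixture likelihood ratios

By (1) and Cauchy–Schwarz, any three mixtures satisfy $R\sqrt{p/q}\le e^{2V}$. Hence
$$R\,e^{|\log(p/q)|/2}\le2e^{2V}.\tag{3}$$
From $e^x\le1+x+x^2e^{|x|}/2$ we get, for any random variable $\xi$,
$$\mathbb Ee^{|\xi|/2}\le2e^{2V}\quad\Longrightarrow\quad\log\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le C\lambda^2\ \text{ for }|\lambda|\le\tfrac14.\tag{4}$$
Let $d_H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\nu_0)}$. Then $d_H^2\le\mathrm{KL}$, and Cauchy–Schwarz gives
$$|Pg-Qg|\le d_H(P,Q)\sqrt{2Pg^2+2Qg^2}.\tag{5}$$

**Lemma 3 (Concentration).** For a suitable $s_n=C\sqrt{n\log(en)}$, the following holds for all $\theta\in\Theta$ and $j\ge1$. If $Z^{(1)},\dots,Z^{(j)}$ are independent copies of $Z_n$ under $\nu_\theta^{\otimes n}$, then for either sign,
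$$\mathbb P\Big\{\pm\sum_{l\le j}(Z^{(l)}-\mathbb E_\theta Z_n)\ge js_n\Big\}\le(4n)^{-j}.$$

*Proof.* Let $\sigma,\sigma'$ be the posteriors of $\pi_*,\pi'_*$ given all observations except $X_i$. Then $Z_n$ is the sum of $\xi_i=\log(p_\sigma/p_{\sigma'})(X_i)$ and a term that does not involve $X_i$.

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and put $\zeta_i=\mathbb E[\xi_i|\mathcal F_i]$. By independence, the increments of the Doob martingale of $Z_n$ are $\zeta_i-\mathbb E[\zeta_i|\mathcal F_{i-1}]$. Apply (3) conditionally on the other observations, and then Jensen's inequality. This gives $\mathbb E[e^{|\zeta_i|/2}|\mathcal F_{i-1}]\le2e^{2V}$.

By (4), $\log\mathbb E_\theta e^{\lambda(Z_n-\mathbb E_\theta Z_n)}\le Cn\lambda^2$ for $|\lambda|\le1/4$. Conclude by Chernoff's bound with $|\lambda|=\frac14\sqrt{\log(en)/n}$. ∎

### 3.2 The contraction coefficient of a prior

Let $\eta(\pi)\in[0,1]$ be the smallest $\eta\ge0$ such that
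$$\mathrm{KL}(\nu_\sigma,\nu_\pi)\le\eta\,\mathrm{KL}(\sigma,\pi)\quad\text{whenever }\mathrm{KL}(\sigma,\pi)<\infty.$$
This is the strong data-processing coefficient of Ahlswede and Gács (1976). Since $n$ observations move a prior by $O(n)$ in divergence, they barely change its prediction when $\eta(\pi)\ll1/n$.

Suppose that $\eta(\pi)\le\eta$, $\theta\sim\pi$ and $X\sim\nu_\theta$. We use two classical consequences, proved in Appendix A:
$$\operatorname{Var}\mathbb E[\phi(\theta)|X]\le\eta\operatorname{Var}\phi(\theta),\qquad\operatorname{Var}(\nu_\theta g)\le\eta\operatorname{Var}g(X),\tag{6}$$
$$\log\int e^{\nu_\theta g/\eta}\,d\pi(\theta)\le\eta^{-1}\log\nu_\pi e^g\quad\text{if }\theta\mapsto\nu_\theta|g|\text{ is bounded}.\tag{7}$$

**Definition (Enlarged constant).** For $\eta>0$, let
$$\mathcal K_\eta(S,m)=\inf\big\{\mathrm{KL}(\nu_\pi,\nu_{\pi'}):\ \pi(S)=\pi'(H_m)=1,\ \eta(\pi)\le\eta,\ \eta(\pi')\le\eta\big\}.$$
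Also let $\mathcal K_0(S,m)=\min\{\mathrm{KL}(\nu_\theta,\nu_{\theta'}):\theta\in S,\ \theta'\in H_m\}$.

Dirac priors have coefficient $0$. So $\mathcal K_\eta$ is non-increasing in $\eta$, and lies between the convex-hull constant $\mathcal K_1=D_1$ and the classical constant $\mathcal K_0\le2V$.

The next lemma shows that every prior has a component with a small coefficient, whose weight does not depend on $K$.

**Lemma 4 (Extraction).** For every prior $\pi$ and every $\eta>0$, there is a prior $\rho\le e^{4V/\eta}\pi$ with $\eta(\rho)\le\eta$.

*Proof.* Let $\rho$ maximize $G(\sigma)=\mathrm{KL}(\nu_\sigma,\nu_\pi)-\eta\,\mathrm{KL}(\sigma,\pi)$; a maximizer exists by Appendix A. Put
$$\ell(\theta)=\nu_\theta\log(p_\rho/p_\pi)=\mathrm{KL}(\nu_\theta,\nu_\pi)-\mathrm{KL}(\nu_\theta,\nu_\rho)\in[-2V,2V].$$
Let $c=\eta\log\pi(e^{\ell/\eta})$ and $\tilde\rho=e^{(\ell-c)/\eta}\pi$. Since $\mathrm{KL}(\nu_\sigma,\nu_\pi)=\sigma\ell+\mathrm{KL}(\nu_\sigma,\nu_\rho)$, every prior $\sigma$ satisfies
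$$G(\sigma)=c+\mathrm{KL}(\nu_\sigma,\nu_\rho)-\eta\,\mathrm{KL}(\sigma,\tilde\rho).$$
In particular, $c\le G(\tilde\rho)\le G(\rho)=c-\eta\,\mathrm{KL}(\rho,\tilde\rho)$. Hence $\rho=\tilde\rho\le e^{4V/\eta}\pi$ and $G(\rho)=c$. The inequality $G(\sigma)\le c$ now reads $\mathrm{KL}(\nu_\sigma,\nu_\rho)\le\eta\,\mathrm{KL}(\sigma,\rho)$. ∎

### 3.3 Example: Bernoulli rewards with a Gaussian mark

Under $\nu_0$, let $B$ be a fair coin. Let $Y=0$ if $B=0$, and $Y\sim\mathcal N(0,I_K)$ if $B=1$. Take $X=(B,Y)$, $F(X)=Y$, $r(X)=B$, and let $\Theta$ be the unit ball. Then
$$\psi(\theta)=\log\frac{1+e^{|\theta|^2/2}}2=\frac{|\theta|^2}4+\log\cosh\frac{|\theta|^2}4,\qquad\mu(\theta)=\frac1{1+e^{-|\theta|^2/2}}.$$
The Hessian is $\mu I+\mu(1-\mu)\theta\theta^\top$. Its eigenvalues lie in $[\frac12,2]$ for every $K$ and every $\theta\in\mathbb R^K$. Moreover, $\mathrm{KL}(\nu_0,\nu_\theta)=\psi(\theta)$.

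## 4. Optimal regret for $K$-dimensional exponential families

### 4.1 Previous work

Cappé et al. (2013) analyzed KL-ucb for $K=1$. Building on Lai (1988), Maillard (2017) bounded its boundary crossing probability in dimension $K$, for the threshold $\log t+\xi\log\log t$. His bound has a factor $(\log t)^{K/2-\xi}$ and a constant exponential in $K$. The confidence sets of Chowdhury et al. (2023) pay an information gain, typically of order $K\log n$. No dimension appears for the convex model of all laws on $[0,1]$ (Honda and Takemura, 2015; Garivier et al., 2022).

Garivier, Ménard and Stoltz (2019) gave finite-time lower bounds based on a single alternative. Wagenmaker and Foster (2023) bounded the time needed to reach the asymptotic regime in general decision problems, and showed that a long burn-in can be unavoidable. For a fixed model, recent work expresses asymptotic rates through mixtures of product measures, closures of the alternative set, or log-optimal e-values (Ram and Ramdas, 2026; Degenne and Serré, 2026; arXiv:2612.15875). To our knowledge, none of these works identifies the optimal constant when the dimension grows with the horizon.

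### 4.2 Main results

From now on $T\ge16$ and $L=\log T$. For a target $(S,m)$ with gap $\Delta$, put
$$n_T=n_T(S,m)=\min\{n\ge1:D_n(S,m)\ge L\}.$$
Lemma 1 gives $L/(2V)\le n_T\le L/\Delta^2$.

**Theorem 1 (Optimal number of pulls in any dimension).**

(a) *Let $(S,m)$ be the $i$-th target of the list. On every problem with $\theta_a\in S$ and $\mu^\star>m$, the strategy of Section 2 satisfies*
$$\mathbb EN_a(T)\le n_T+C\Delta^{-6}\big(\sqrt{L\log L}+\log i\big).$$

(b) *Fix the arms other than $a$, and let $\beta\ge1$. Consider any strategy, possibly knowing $T$, such that $\mathbb E[T-N_a(T)]\le\beta$ whenever $\theta_a\in H_m$. Then*
$$\sup_{\theta_a\in S}\mathbb EN_a(T)\ge n_T-C\Delta^{-6}\big(\sqrt{L\log L}+\log\beta\big).$$

For a singleton $S$, part (b) is a lower bound at a given instance. For a larger $S$, it is the price of doing well on all of $S$ at once.

**Remark 1 (The two bounds meet).** Part (a) uses a level just below $\mu^\star$, and part (b) is applied with a level just above it. Keep the gap bounded below. Then $m\mapsto n_T(S,m)$ is monotone, integer-valued and $O(L)$. It is therefore constant on $[\mu^\star-L^{-2},\mu^\star+L^{-2}]$, except for a set of values $\mu^\star$ of Lebesgue measure $O(1/L)$.

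Listing dyadic levels by increasing denominator gives $\log i=O(\log L)$. At $m=\mu^\star+L^{-2}$ we have $\log\beta=O(\log L)$ for every strategy whose number of sub-optimal pulls is polynomial in $\log T$ and in the inverse gaps. This covers UCB and the strategy of Corollary 1. Both bounds are then $n_T+O(\sqrt{L\log L})$, uniformly in $K$.

**Theorem 2 (One-sample formula).** *For every target, every $n\ge1$ and every $\eta>0$,*
$$\mathcal K_\eta-C\Big(\frac{1/\eta+\log(en)}n\Big)^{1/3}\le\frac{D_n}n\le\mathcal K_\eta+C\sqrt{n\eta}.$$
*Consequently, for $\gamma\in(0,1]$ and a constant $C'$ that depends only on $V$ and $\Delta$,*
$$\mathcal K_{1/(\gamma L)}-C'\Big(\gamma+\frac{\log L}L\Big)^{1/3}\le\frac{\log T}{n_T}\le\mathcal K_{\gamma/L}+C'\sqrt\gamma.\tag{8}$$

Thus, at horizon $T$, the classical constant must be replaced by $\mathcal K_\eta$ with $\eta$ of order $1/\log T$. The two corollaries say when this makes a difference.

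Let $C_P\in[1,\infty]$ be such that, for every $\theta\in\Theta$ and every smooth $g:\mathbb R^K\to\mathbb R$,
$$\operatorname{Var}_\theta g(F(X))\le C_P\,\mathbb E_\theta|\nabla g(F(X))|^2.$$
The *standard list* consists of the targets $(\{\theta\in\Theta:\mathcal K_{\inf}(\theta,m')\ge k\},m)$, for dyadic $0<m'<m<1$ and $0<k\le2V$. They are ordered by increasing common denominator, and triples that give an empty set are omitted. These sets are compact, because $\mathcal K_{\inf}(\cdot,m')$ is an infimum of continuous functions.

**Corollary 1 (When the classical constant takes over).** *Use the standard list. For every $\varepsilon>0$ there is $C'$, depending only on $V$ and $\varepsilon$, such that on every problem and for every arm with $\Delta_a\ge2\varepsilon$,*
$$\mathbb EN_a(T)\le\frac{\log T}{\mathcal K_{\inf}(\theta_a,\mu^\star-\varepsilon)}\left(1+C'\min\Big\{1,\ \sqrt{\frac KL},\ \Big(\frac{C_P}L\Big)^{1/5}\Big\}+C'\sqrt{\frac{\log L}L}\right).$$

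**Remark 2 (Log-concave families).** Klartag (2023) proved that a log-concave law on $\mathbb R^K$ has Poincaré constant at most an absolute constant times $\log(eK)$ times the operator norm of its covariance. If $F(X)$ is log-concave under $\nu_0$, it is log-concave under every $\nu_\theta$, so we may take $C_P=C\log(eK)$. Any prescribed accuracy in Corollary 1 is then reached at a horizon **polynomial in $K$**. If $F(X)$ is Gaussian, or has independent log-concave coordinates, then $C_P\le C$ and this horizon is **independent of $K$**. The reward function $r$ is arbitrary, so $H_m$ need not be convex.

In general an exponential horizon is necessary. For $x\ge0$, $u\in(0,1)$ and $\tau\ge0$, let
$$J(x)=\frac12\Big(x+1-\sqrt{1+4x}+\log\frac{1+\sqrt{1+4x}}2\Big),\qquad\Gamma_u(\tau)=\tau\log\cosh\frac{u^2}4+J\Big(\frac{\tau u^2}2\Big).$$
Put $I_u(\lambda)=\lambda/\Gamma_u^{-1}(\lambda)$ for $0<\lambda<\infty$. Its limits are
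$$I_u(0)=\log\cosh(u^2/4),\qquad I_u(\infty)=I_u(0)+u^2/4.$$

**Corollary 2 (Exact crossover).** *In the family of Section 3.3, take two arms with $\theta_a=0$ and $|\theta_{a^\star}|=\varrho\in(0,1)$. Let $K,T\to\infty$ with $\log T/K\to\lambda\in[0,\infty]$. Call a sequence of strategies uniformly efficient if, for each $\varepsilon>0$, its expected number of sub-optimal pulls is $T^{o(1)}$, uniformly over the two-armed problems with gap at least $\varepsilon$. Every such sequence satisfies*
$$\liminf\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{I_\varrho(\lambda)},$$
*and one of them attains this bound.*

**Remark 3.** Here $I_\varrho(\infty)=\mathcal K_{\inf}(0,\mu^\star)$, while $I_\varrho(0)$ is the Bernoulli divergence obtained by discarding the marks. Their ratio is about $8/\varrho^2$ for small $\varrho$. Since $J(x)<x/2$ for $x>0$, the classical constant is unattainable at $T=e^{\lambda K}$ for **every** finite $\lambda$. Since $J(x)=x/2-\sqrt x+O(\log x)$, the deficit is of exact order $\lambda^{-1/2}$ as $\lambda\to\infty$. So the term $\sqrt{K/L}$ in Corollary 1 is sharp.

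**Remark 4 (Real-valued observations).** Let $\varphi:\mathbb R^K\to[0,1]$ be a Borel isomorphism and let $\delta=1/(K+2)$. The variable $(1-\delta)B+\delta\varphi(Y)$ determines $(B,Y)$. Taking it as both observation and reward gives a family on $[0,1]$ with the same $\psi$, whose means move by at most $\delta$. Each $H_m$ is then sandwiched between shells whose inner radii differ by $o(1)$, so Corollary 2 holds for this family too.

**Discussion of the proof technique.**

- **Mixtures.** Lai (1988) and Maillard (2017) pass to a mixture as a step in a proof. Theorem 1 shows that mixtures govern the regret itself. Testing between convex hulls goes back to Le Cam (1973). The first two parts of Lemma 1 are the known optimality conditions of a joint information projection (Csiszár and Tusnády, 1984; Grünwald, de Heide and Koolen, 2024). Lemma 3 lets the same statistic serve for both bounds, with no dependence on $K$.
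- **Extraction and covering.** The main new step is the lower bound in Theorem 2. It replaces a geometric covering of the parameter space by a covering built from Lemma 4, whose size is free of $K$. The idea of splitting a measure into few concentrated pieces is borrowed from Austin (2018) and Eldan (2018).
- **Standard ingredients.** Lemma 5 uses a mixture against a maximized likelihood, as in universal inference (Wasserman, Ramdas and Balakrishnan, 2020). The spherical priors of Section 6.2 are classical in signal detection (Ingster and Suslina, 2003).

## 5. Analysis: proof of Theorems 1 and 2

Sections 5.1 and 5.2 prove Theorem 1. Section 5.3 proves the upper bound of Theorem 2, and Sections 5.4 and 5.5 prove its lower bound.

### 5.1 Time to reach the boundary

Let $b=f(T)+2\log(2in)>0$, and suppose that $n$ satisfies
$$D_n\ge b+s_n.\tag{9}$$
Let $G$ be the first $j$ with $W_{a,i,n}(j)\ge b$. If $t\le T$ and $N_a(t)\ge nG$, then $U_a(t)\le m<\mu^\star$. Arm $a$ can then be pulled only if $U_{a^\star}(t)<\mu^\star$. By Lemma 2,
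$$\mathbb EN_a(T)\le n\,\mathbb EG+\sum_{t\ge0}e^{-f(t)}\le n\,\mathbb EG+C.$$
For $j\ge1$, the event $\{G>j\}$ implies $W_{a,i,n}(j)<b\le j(D_n-s_n)$. By Lemmas 1 and 3, it has probability at most $(4n)^{-j}$. Hence $n\,\mathbb EG\le n+1$.

It remains to find $n$. For $n=n_T+j$, Lemma 1 gives $D_n\ge L+2\Delta^2j$. The function $n\mapsto\sqrt{n\log(en)}$ is subadditive and $n_T\le L/\Delta^2$, so
$$b+s_n\le L+2\log i+C\Delta^{-2}\sqrt{L\log L}+Cj^{2/3}.$$
Thus (9) holds for $j=\lceil C\Delta^{-6}(\sqrt{L\log L}+\log i)\rceil$ with $C$ large enough. This proves (a).

### 5.2 Change of measure

Put $j=\lceil C\Delta^{-6}(\sqrt{L\log L}+\log\beta)\rceil$ and $n=n_T-1-j$. We may assume $n\ge1$. Then $C\Delta^{-6}\le L/\Delta^2$, so $n\le L/\Delta^2\le L^{3/2}/\sqrt C\le T/2$. For $C$ large enough, Lemma 1 also gives
$$D_n+s_n\le L-2\Delta^2j+s_n\le\log\frac T{8n\beta}.$$

The event $E=\{N_a(T)\le n\}$ is determined by $X_{a,1},\dots,X_{a,n}$, the observations of the other arms, and the randomization of the strategy. By Markov's inequality, it has probability at most $2\beta/T$ whenever $\theta_a\in H_m$.

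Draw $\theta_a$ from $\pi_*$ or from $\pi'_*$. The likelihood ratio of the variables above is $e^{Z_n}$. Therefore
$$\mathbb P_{\pi_*}(E)\le\mathbb P_{\pi_*}\{Z_n>D_n+s_n\}+e^{D_n+s_n}\,\mathbb P_{\pi'_*}(E)\le\frac1{4n}+\frac1{4n}.$$
For the first term we used Lemma 3 and the equality case of Lemma 1. Hence $\mathbb E_{\pi_*}N_a(T)\ge(n+1)(1-\frac1{2n})\ge n$, which proves (b). ∎

### 5.3 Priors with a small coefficient are not resolved

Let $X_1,\dots,X_i$ be drawn from $\nu_\theta$ with $\theta\in\Theta$, and let $\sigma_i$ be the resulting posterior of an arbitrary prior $\sigma$. Put $\Lambda(\theta')=\prod_{l\le i}(p_{\theta'}/p_\theta)(X_l)$. By Jensen's inequality and (1),
$$\mathbb E\,\mathrm{KL}(\sigma_i,\sigma)\le\mathbb E\log\frac{\sigma(\Lambda^2)}{\sigma(\Lambda)^2}\le\log\sigma(\mathbb E\Lambda^2)-2\sigma(\mathbb E\log\Lambda)\le8Vi.\tag{10}$$

Let $\pi,\pi'$ be admissible in the definition of $\mathcal K_\eta$. Put $P=\nu_\pi$, $Q=\nu_{\pi'}$, $P_i=\nu_{\pi_i}$ and $Q_i=\nu_{\pi'_i}$, where $\pi_i,\pi'_i$ are the posteriors. With expectations under $\nu^n_\pi$, the chain rule gives
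$$D_n\le\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(P_i,Q_i).$$
By (10), both $\mathbb E\,\mathrm{KL}(P_i,P)$ and $\mathbb E\,\mathrm{KL}(Q_i,Q)$ are at most $8Vn\eta$. Now
$$\mathrm{KL}(P_i,Q_i)-\mathrm{KL}(P,Q)=\mathrm{KL}(P_i,P)+(P_i-P)\log\frac pq+P_i\log\frac q{q_i}.$$
The second term is at most $C\,d_H(P_i,P)$, by (3) and (5). For the third, $\log x\le2(\sqrt x-1)$ and (1) give
$$P_i\log\frac q{q_i}\le2\int\frac{p_i}{\sqrt{q_i}}\big(\sqrt q-\sqrt{q_i}\big)\,d\nu_0\le2e^{2V}d_H(Q_i,Q).$$
Hence $D_n/n\le\mathrm{KL}(P,Q)+C\sqrt{n\eta}$ when $n\eta\le1$. When $n\eta>1$, the same bound follows from $D_n\le2Vn$. Taking the infimum over $\pi,\pi'$ gives the upper bound of Theorem 2.

### 5.4 Decomposition and covering

Put $h=1/\eta+\log(en)$. If $h\ge n$, the lower bound is trivial, because $\mathcal K_\eta\le2V$. Assume $h<n$ and put $\kappa=n^{-2/3}h^{-1/3}$, so that $\kappa\le1/h\le\eta$. Let $\pi$ and $\pi'$ be arbitrary priors on $S$ and $H_m$.

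**Decomposing $\pi$.** Let $q=e^{-4V/\kappa}$. By Lemma 4, $\pi=q\rho_0+(1-q)\tilde\pi$, where $\eta(\rho_0)\le\kappa$ and $\tilde\pi$ is a prior on $S$. Iterating gives
$$\pi=\sum_{j\ge0}w_j\rho_j,\qquad w_j=q(1-q)^j,\qquad\eta(\rho_j)\le\kappa.$$
The entropy of $(w_j)$ is at most $1+4V/\kappa$. Since $p^n_\pi\ge w_jp^n_{\rho_j}$,
$$\mathrm{KL}(\nu^n_\pi,\nu^n_{\pi'})\ge\sum_jw_j\,\mathrm{KL}(\nu^n_{\rho_j},\nu^n_{\pi'})-1-\frac{4V}\kappa.\tag{11}$$
From now on, fix one component $\rho=\rho_j$.

**Covering $H_m$.** Start with $A_0=H_m$. As long as $\pi'(A_l)>0$, apply Lemma 4 with parameter $\eta$ to the prior $\pi'(\cdot\,|A_l)$. Call the result $\rho'_l$, and put $g_l=\log(p_\rho/p_{\rho'_l})$. The pair $(\rho,\rho'_l)$ is admissible for $\mathcal K_\eta$, so
$$\nu_\rho g_l\ge\mathcal K_\eta,\qquad\text{while}\qquad\int\nu_\theta(e^{g_l})\,d\rho'_l(\theta)=1.$$
Let $B_l=\{\theta\in A_l:\nu_\theta(e^{g_l})\le1+1/n\}$ and $A_{l+1}=A_l\setminus B_l$. Markov's inequality gives $\rho'_l(B_l)\ge1/(n+1)$. Therefore
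$$\pi'(B_l\,|\,A_l)\ge\frac{e^{-4V/\eta}}{n+1}.$$
After some number $M\le\lceil2Vn(n+1)e^{4V/\eta}\rceil$ of steps, we thus have $\pi'(A_M)\le e^{-2Vn}$. In particular $\log(M+1)\le Ch$.

Define
$$W=\min\Big\{2Vn,\ \min_{l<M}\sum_{i=1}^ng_l(X_i)\Big\}.$$
For $\theta\in B_l$ we have $\mathbb E_\theta e^W\le(1+1/n)^n\le e$. For $\theta\in A_M$ we have $\mathbb E_\theta e^W\le e^{2Vn}$. Hence $\nu^n_{\pi'}(e^W)\le e+1$, and (2) yields
$$\mathrm{KL}(\nu^n_\rho,\nu^n_{\pi'})\ge\nu^n_\rho W-\log4.\tag{12}$$

### 5.5 Concentration, and combining the steps

Draw $\theta\sim\rho$, and then $X_1,\dots,X_n$ from $\nu_\theta$. Since $\mathcal K_\eta\le2V$,
$$W\ge n\mathcal K_\eta-\max_l\xi_l^+-n\max_l\zeta_l^+,$$
where
$$\xi_l=\sum_{i=1}^n\big(\nu_\theta g_l-g_l(X_i)\big),\qquad\zeta_l=\nu_\rho g_l-\nu_\theta g_l.$$
Let $0<\lambda\le1/4$. By (3) and (4), $\log\mathbb Ee^{\lambda\xi_l}\le Cn\lambda^2$. Applying (7) to $g=\lambda(\nu_\rho g_l-g_l)$, and then (3) and (4), gives $\log\mathbb Ee^{\lambda\zeta_l/\kappa}\le C\lambda^2/\kappa$. Bounding the exponential of a maximum by the sum of the exponentials, we get
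$$\mathbb E\max_l\xi_l^+\le\frac{Ch+Cn\lambda^2}\lambda,\qquad\mathbb E\max_l\zeta_l^+\le\frac{C\kappa h+C\lambda^2}\lambda.$$
Take $\lambda=\frac14\sqrt{h/n}$ in the first bound and $\lambda=\frac14\sqrt{\kappa h}$ in the second. Together with (11) and (12), this gives
$$D_n\ge n\mathcal K_\eta-C\big(\sqrt{nh}+n\sqrt{\kappa h}+1/\kappa\big)\ge n\mathcal K_\eta-Cn^{2/3}h^{1/3}.$$
This is the lower bound of Theorem 2.

Finally, with $D_0=0$, we have $D_{n_T-1}<L\le D_{n_T}$ and $L/(2V)\le n_T\le L/\Delta^2$. Inserting the two bounds, with $\eta=1/(\gamma L)$ and $\eta=\gamma/L$ respectively, gives (8). ∎

## 6. Explicit bounds in terms of the dimension

### 6.1 Proof of Corollary 1

**Lemma 5 (Finite dimension).** $n\mathcal K_0-C\sqrt{nK}\le D_n\le n\mathcal K_0$.

*Proof.* Dirac priors give the upper bound. The lower bound is trivial for $n<K$, so let $n\ge K$. Let $w$ be uniform on a $\sqrt{K/n}$-net of $\Theta$ with at most $(1+2\sqrt{n/K})^K\le e^{2\sqrt{nK}}$ points. Put
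$$W=\log p^n_w-\sup_{\theta'\in H_m}\log p_{\theta'}^{\otimes n}.$$
Then $\mathbb E_{\theta'}e^W\le1$ for all $\theta'\in H_m$.

Let $\theta\in S$. Keeping only the nearest point of the net gives
$$\mathbb E_\theta\log(p^n_w/p_\theta^{\otimes n})\ge-2\sqrt{nK}-VK/2.$$
With $\Sigma=\sum_i(F(X_i)-\nabla\psi(\theta))$, every $\theta'\in H_m$ satisfies
$$\log(p_\theta^{\otimes n}/p_{\theta'}^{\otimes n})=n\,\mathrm{KL}(\nu_\theta,\nu_{\theta'})+\langle\theta-\theta',\Sigma\rangle\ge n\mathcal K_0-2|\Sigma|.$$
Since $\mathbb E_\theta|\Sigma|\le\sqrt{nKV}$, the claim follows from (2). ∎

**Lemma 6 (Poincaré inequality).** With $\delta=\sqrt{C_P\eta}$,
$$\mathcal K_\eta(S,m)\ge\inf_{\theta\in S}\mathcal K_{\inf}(\theta,m-C\delta)-C\delta.$$

*Proof.* We may assume that $\delta$ is smaller than a constant depending on $V$. Otherwise $m-C\delta\le0$ for large $C$, and the claim is trivial. Let $\pi,\pi'$ be admissible for $\mathcal K_\eta$, with means $\bar\theta,\bar\theta'\in\Theta$.

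*Each mixture is close to a member of the family.* Write $p_\pi/p_{\bar\theta}=\phi(F)^2$, where
$$\phi(y)^2=\int e^{\langle\theta-\bar\theta,y\rangle-\psi(\theta)+\psi(\bar\theta)}\,d\pi(\theta).$$
At $y=F(X)$ we have $\nabla\phi=\frac12\phi\cdot(\mathbb E_\pi[\theta|X]-\bar\theta)$. Apply the Poincaré inequality under $\nu_{\bar\theta}$, and then (6) to each coordinate of $\theta$:
$$\tfrac12d_H^2(\nu_\pi,\nu_{\bar\theta})\le\operatorname{Var}_{\bar\theta}\phi(F)\le\frac{C_P}4\,\mathbb E_\pi\big|\mathbb E_\pi[\theta|X]-\bar\theta\big|^2\le\frac{C_P\eta}4\,\mathbb E_\pi|\theta-\bar\theta|^2\le\frac{\delta^2}4.$$
Thus $d_H(\nu_\pi,\nu_{\bar\theta})\le\delta$, and likewise $d_H(\nu_{\pi'},\nu_{\bar\theta'})\le\delta$. In particular $\mu(\bar\theta')\ge m-C\delta$, by (5).

*Comparing divergences.* Put $v=\bar\theta'-\bar\theta$, $g=p_{\bar\theta'}/p_{\bar\theta}$ and $\bar k=\mathrm{KL}(\nu_{\bar\theta},\nu_{\bar\theta'})$. For $\theta\in\Theta$ we have $|\theta\pm2v|\le5$, so Taylor's formula gives
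$$\log\nu_\theta(g^{\pm2})=\psi(\theta\pm2v)-\psi(\theta)\mp2\big(\psi(\bar\theta')-\psi(\bar\theta)\big)\le C.$$
Hence $g$, $1/g$, $rg$ and $\log g$ have second moments at most $C$ under every mixture. By (2) and (5),
$$\mathrm{KL}(\nu_\pi,\nu_{\pi'})\ge-\nu_\pi\log g-\log\nu_{\pi'}(1/g)\ge\bar k-C\delta.\tag{13}$$

*Returning to a point of $S$.* By (5) and (6), each $g'\in\{g,rg,\log g\}$ satisfies $\int(\nu_\theta g'-\nu_{\bar\theta}g')^2\,d\pi(\theta)\le C\delta^2$. So some $\theta\in S$ satisfies all three inequalities
$$|\nu_\theta g-1|\le C\delta,\qquad|\nu_\theta(rg)-\mu(\bar\theta')|\le C\delta,\qquad|\nu_\theta\log g+\bar k|\le C\delta.$$
Since $\nu_{\theta+v}=g\,\nu_\theta/\nu_\theta(g)$, we obtain $\mu(\theta+v)\ge m-C\delta$ and
$$\mathrm{KL}(\nu_\theta,\nu_{\theta+v})=\log\nu_\theta g-\nu_\theta\log g\le\bar k+C\delta.$$
Thus $\mathcal K_{\inf}(\theta,m-C\delta)\le\bar k+C\delta$. Combining this with (13) proves the lemma. ∎

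**Concluding step.** Let $k_*=\mathcal K_{\inf}(\theta_a,\mu^\star-\varepsilon)$. By Pinsker's inequality and (1), $2\varepsilon^2\le k_*\le2V$. Choose dyadic numbers with common denominator at most $CL/\varepsilon^2$ such that
$$\mu^\star-\varepsilon\le m'<m<\mu^\star,\qquad m-m'\ge\varepsilon/2,\qquad(1-1/L)k_*\le k\le k_*.$$
The corresponding target $(S,m)$ has index $i\le C(L/\varepsilon^2)^3$. It satisfies $\theta_a\in S\subset\{\mu<m'\}$, so its gap is at least $\varepsilon/2$. Theorem 1(a) already gives a bound polynomial in $L$ and $1/\varepsilon$, as claimed in Remark 1.

From here on, constants may depend on $\varepsilon$. We have $\mathbb EN_a(T)\le n_T+C'\sqrt{L\log L}$ and $n_T\le C'L$. It therefore suffices to treat the case where $\delta_T=\min\{\sqrt{K/L},(C_P/L)^{1/5}\}$ is smaller than a constant. We claim that
$$D_n\ge n(k-C'\delta_T)\quad\text{for all }n\ge L/(2V).$$
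If $\delta_T=\sqrt{K/L}$, this is Lemma 5, because $\mathcal K_0\ge k$. Otherwise take $\eta=n^{-2/5}C_P^{-3/5}$ in Theorem 2 and Lemma 6. All error terms are then at most $C(C_P/n)^{1/5}\le C'\delta_T$, and $m-C'\delta_T\ge m'$. This proves the claim.

It follows that $n_T\le\lceil L/(k-C'\delta_T)\rceil\le(L/k_*)(1+C'\delta_T)+C'$, which gives the corollary. ∎

### 6.2 Proof of Corollary 2

Fix $u\in(0,1)$. Take $S=\{0\}$ and $m=1/(1+e^{-u^2/2})$, so that $H_m=\{u\le|\theta|\le1\}$. We first show that if $n,K\to\infty$ and $n/K\to\tau\in[0,\infty]$, then
$$D_n/n\to\Gamma_u(\tau)/\tau,\tag{14}$$
where the right-hand side is extended by continuity at $0$ and $\infty$.

**The case $0<\tau<\infty$.** By convexity and rotation invariance, we may take for $\pi'$ a mixture, with some mixing law $\sigma$, of the uniform laws on spheres of radii $s\in[u,1]$. Let $\Sigma=\sum_iY_i$. Let $\phi_K(z)=\mathbb Ee^{z\omega}$, where $\omega$ is one coordinate of a uniform point of the unit sphere. Writing $\psi(s)$ for the value of $\psi$ at radius $s$,
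$$D_n=\min_\sigma\ -\mathbb E_0\log\int e^{-n\psi(s)}\phi_K(s|\Sigma|)\,d\sigma(s).$$
The density of $\omega$ is proportional to $(1-q^2)^{(K-3)/2}$. By Laplace's method, for $z\ge0$,
$$\frac1K\log\phi_K(Kz)\to\Phi(z)=\max_{0\le q<1}\Big\{zq+\tfrac12\log(1-q^2)\Big\}.$$
The convergence is locally uniform, because $\log\phi_K$ is $1$-Lipschitz. The maximizer solves $q/(1-q^2)=z$. Solving this equation gives $z^2/2-\Phi(z)=J(z^2)$. Also $\Phi'(z)=q\le z$, so $J$ is non-decreasing.

Given the coins, $|\Sigma|^2$ is $\sum_iB_i$ times a $\chi^2_K$ variable. Hence $|\Sigma|/K\to\sqrt{\tau/2}$ in $L^1$. Using the Lipschitz property again,
$$\frac{D_n}K\to\min_{u\le s\le1}\Big\{\tau\psi(s)-\Phi\big(s\sqrt{\tau/2}\big)\Big\}=\min_{u\le s\le1}\Gamma_s(\tau)=\Gamma_u(\tau).$$

**The extreme cases.** For $\tau=\infty$, (14) is Lemma 5. For $\tau=0$, keeping only the coin gives $D_n/n\ge D_1\ge\log\cosh(u^2/4)$. Conversely, fix $\tau'>0$ and let $j=\lceil\tau'K/n\rceil$. Superadditivity gives $D_n/n\le D_{jn}/(jn)\to\Gamma_u(\tau')/\tau'$. Now let $\tau'\downarrow0$ and use $J(x)=O(x^2)$.

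**Concluding step.** The ratio $n_T/L$ stays in a compact subset of $(0,\infty)$. Along a subsequence where it converges to $c$, we have $n_T/K\to\tau=c\lambda$. Then (14) and $D_{n_T-1}<L\le D_{n_T}$ give $c\,\Gamma_u(\tau)/\tau=1$. This means $c=1/I_u(\lambda)$, so $n_T/L\to1/I_u(\lambda)$.

For the lower bound, take $u>\varrho$. A uniformly efficient sequence satisfies the hypothesis of Theorem 1(b) with $\log\beta=o(L)$. Let $u\downarrow\varrho$ and use the continuity of $u\mapsto I_u(\lambda)$.

For the upper bound, interleave the standard list with the targets $(\{0\},m)$, $m$ rational. This at most doubles the indices of the standard list, so the strategy is uniformly efficient by Corollary 1. Apply Theorem 1(a) with $u<\varrho$, and let $u\uparrow\varrho$. ∎

## Conclusion

At horizon $T$, a learner in an exponential family bandit faces the family enlarged by its mixtures of contraction coefficient at most about $1/\log T$. The dimension matters only through this enlargement. It can raise the regret by an arbitrarily large constant factor until the horizon is exponential in $K$, even when the Hessian is well conditioned. Under a Poincaré inequality these mixtures stay close to the family, and the effect disappears.

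Three questions remain open here: whether a computationally efficient strategy attains these bounds, whether the exponents $1/3$ and $1/5$ are sharp, and whether the exponential dependence of our constants on $V$ can be avoided.

## Appendix A. Technical details

**Existence of the optimizers.** The priors on a compact set form a weakly compact set. For each sample, $\pi\mapsto p^n_\pi$ is weakly continuous. Fatou's lemma, applied to $p\log(p/q)-p+q\ge0$, shows that $\mathrm{KL}(\nu^n_\pi,\nu^n_{\pi'})$ is lower semicontinuous in $(\pi,\pi')$. So $D_n$ is attained.

By (1), the ratios $x_\sigma=p_\sigma/p_\pi$ are bounded in $L^2(\nu_\pi)$, so the functions $x_\sigma\log x_\sigma$ are uniformly integrable. Thus $\sigma\mapsto\mathrm{KL}(\nu_\sigma,\nu_\pi)$ is continuous. Since $\mathrm{KL}(\cdot,\pi)$ is lower semicontinuous, the function $G$ of Lemma 4 attains its maximum.

**Proof of (6).** Let $\phi$ be bounded with $\pi\phi=0$, and let $\sigma=(1+t\phi)\pi$. Then $d\nu_\sigma/d\nu_\pi=1+t\,\mathbb E[\phi|X]$. Expanding both divergences to second order in $t$ gives the first inequality, which extends to $L^2(\pi)$ by density. The second inequality is the same norm bound for the adjoint operator $g\mapsto(\theta\mapsto\nu_\theta g)$ on centered functions.

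**Proof of (7).** By the Gibbs variational formula, the definition of $\eta(\pi)$, and (2),
$$\log\int e^{\nu_\theta g/\eta}\,d\pi=\sup_\sigma\Big\{\frac{\nu_\sigma g}\eta-\mathrm{KL}(\sigma,\pi)\Big\}\le\frac1\eta\sup_\sigma\big\{\nu_\sigma g-\mathrm{KL}(\nu_\sigma,\nu_\pi)\big\}\le\frac1\eta\log\nu_\pi e^g.$$
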